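# The Cost of Averaging Strings: Tight Rates for String-Averaging Incremental Subgradients with Applications to Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The string-averaging incremental subgradient method of Oliveira, Helou and Costa minimizes an $\ell_1$ residual over a convex set by sweeping $P$ strings of rows in parallel. We ask how many additional iterations this splitting costs. For every underdetermined matrix with independent rows and every choice of strings, the cost is governed by one norm of the part of the Gram matrix that couples rows of the same string. Our lower bound holds for all step-size sequences. For random strings we evaluate the expectation of this norm, for every matrix, up to absolute constants. A square-root law follows: $P$ random strings multiply the iteration bound of the ordinary subgradient method by $O(\sqrt P)$, and on some matrices no strings of equal length at least two do better. For the nonnegative matrices of tomography, random strings cost only a constant factor, whatever their number.

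*Keywords:* convex optimization, incremental algorithms, string-averaging algorithms, lower bounds, random submatrices.

## 1. Introduction

Row-action methods suit large inverse problems because each step reads a single equation, but their steps must be taken in sequence. *String-averaging* [2] makes them parallel by running several sweeps from a common point and averaging the results. Oliveira, Helou and Costa [1] combined it with the *incremental subgradient method* [3], within the framework of Helou and De Pierro [4]. They proved convergence and tested the method on problems of the form

$$\min\ f(x)=\|Rx-b\|_1\quad\text{s.t.}\quad x\in X,\tag{1}$$

where:

**(i)** $R\neq0$ is an $m\times n$ matrix with rows $r_1,\dots,r_m$;

**(ii)** $X$ is non-empty, convex and compact;

**(iii)** the indices $1,\dots,m$ are split into ordered strings $S_1,\dots,S_P$ of length $L=m/P$.

In their experiments $m\ll n$, the strings are drawn at random, and the running time falls as $P$ goes from 1 to 6. With $P$ processors the sweeps take $P$ times less time. Whether this is a real gain depends on a question that seems not to have been asked: *for a given matrix, how does the number of iterations depend on the strings?*

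The natural benchmark is $P=m$, which is the ordinary subgradient method. From unit distance it reaches accuracy $\varepsilon$ in $\Lambda^2/\varepsilon^2$ iterations, where $\Lambda$ is the Lipschitz constant of $f$. We show that for $P\le m/2$ random strings the factor $\Lambda^2$ is replaced by an explicit quantity $\kappa_P(R)$, defined in (3). This has two consequences.

- The loss against the benchmark is $O(\sqrt P)$, and this order is attained. Strings of length two can therefore require $\sqrt m$ times as many iterations as either strings of length one or a single random string.
- The loss stays bounded over all $P$ exactly when $\sum_{i\ne j}|\langle r_i,r_j\rangle|=O(\Lambda^2)$. Every nonnegative matrix has this property.

The precise statements and hypotheses are in Corollary 4.7.

The estimates in [3] and [1, Lemma 4.2] give a factor of order at least $(\sum_i\|r_i\|)^2$, which can be $m$ times $\Lambda^2$. For one string shuffled once, Shamir [6], Koren et al. [7] and Liu and Zhou [8] improve on it during the first passes, but not after $m$ passes. The closest result is due to Cai, Lin and Diakonikolas [9], who bound the error for one string through spectral norms built from the Gram matrix. For unit rows their factor is of order at least $m^{3/2}$, while $\Lambda^2$ can be of order $m$. Averages of local runs have been analyzed sharply for smooth objectives [10, 11], and a data-dependent critical batch size appears in [12]. We know of no earlier two-sided rate for string-averaging that holds matrix by matrix.

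Several of our ingredients have precedents. Reading a sweep as an approximate subgradient step is standard [5]. Triangular parts of Gram matrices govern the Kaczmarz method, and their behavior under reordering was studied by Oswald and Zhou [13], after work of Kashin and of Bourgain and Tzafriri [14]. The case $P=1$ of Proposition 4.5 is close to that work. Our estimate for random submatrices follows Rudelson and Vershynin [15].

Section 2 collects notation and probabilistic tools. Section 3 puts the algorithm in matrix form. Section 4 proves the rates, Section 5 applies them to tomography, and Section 6 discusses their scope.

## 2. Preliminary theory

For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices we always use

$$\|B\|:=\max_{\|s\|_\infty\le1}\|Bs\|_1 .$$

This norm is invariant under transposition and does not increase on passing to a submatrix $B_{U,W}$. We write $\mathcal P_X$ for the projection onto $X$ and $f^*$ for the optimal value of (1). The letters $c,C$ denote positive absolute constants.

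Let $G=RR^T$. Let $A$ be $G$ with its diagonal set to zero, and denote its rows by $A_i$. Then

$$\Lambda^2=\max_{\|s\|_\infty\le1}\|R^Ts\|^2=\|G\|,\qquad \operatorname{tr}G\le\Lambda^2,\qquad \big|\,\|A\|-\Lambda^2\big|\le\operatorname{tr}G.\tag{2}$$

The middle inequality follows by averaging over sign vectors $s$. We call $R$ *underdetermined* if its rows are linearly independent and $n>m$. In that case $\sigma^2>0$ denotes the least eigenvalue of $G$.

For $q>0$ put

$$N_q(v)=\min_{v=v'+v''}\big(q\|v'\|_1+\sqrt q\,\|v''\|\big).$$

This norm is monotone in $q$ and in each $|v_j|$, and $N_{tq}\le\max(t,\sqrt t)N_q$. By duality,

$$\|v\|_{(P)}:=PN_{1/P}(v)=\max\{\langle v,y\rangle:\ \|y\|_\infty\le1,\ \|y\|^2\le P\}.$$

Up to an absolute factor, $\|v\|_{(P)}$ is the sum of the $P$ largest $|v_j|$ plus $\sqrt P$ times the Euclidean norm of the remaining entries [16]. We define

$$\kappa_P(R):=\|A\|+\sum_{i=1}^m\|A_i\|_{(P)}.\tag{3}$$

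We use the following classical facts, in which the $\epsilon_a$ are independent uniform signs.

**(F1)** (Hoeffding; see [17].) The expectation of a convex function of the sum of $k$ vectors sampled from a finite family is no larger without replacement than with replacement.

**(F2)** (Symmetrization and contraction [18].) For independent random variables $\xi_a$ and finitely many bounded functions $g_s$,

$$\mathbb E\max_s\sum_a|g_s(\xi_a)|\le\max_s\sum_a\mathbb E|g_s(\xi_a)|+2\,\mathbb E\max_s\sum_a\epsilon_ag_s(\xi_a).$$

**(F3)** (Khintchine [19]; Paley–Zygmund.) We have $\mathbb E|\sum_a\epsilon_av_a|\ge\|v\|/\sqrt2$ and $\Pr(\epsilon_1+\dots+\epsilon_t\ge\sqrt t/2)\ge3/32$.

**(F4)** (Maurey [20].) If a function $Y$ of a uniform permutation of $m$ objects changes by at most $\Delta$ under each transposition, then $\Pr(Y\le\mathbb EY-u)\le\exp(-cu^2/(m\Delta^2))$ for $u\geq0$.

The next lemma is the sampling argument of [15], in the form we need.

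**Lemma 2.1.** *Let $B$ have $M$ rows and columns $B^j$. Let $B_U$ consist of $k$ of its rows, chosen uniformly without replacement, and put $q=k/M$. Then*

$$\mathbb E\|B_U\|\le q\|B\|+2\sum_jN_q(B^j).$$

*Proof.* We have $\|B_U\|=\max_s\sum_{i\in U}|(Bs)_i|$, with $s$ ranging over sign vectors. By (F1) we may replace $U$ with independent uniform indices $i_1,\dots,i_k$. Then (F2) gives

$$\mathbb E\|B_U\|\le q\|B\|+2\sum_j\mathbb E\Big|\sum_a\epsilon_aB_{i_aj}\Big|.$$

Split $B^j=v'+v''$. By the triangle inequality, $v'$ contributes at most $q\|v'\|_1$ to the $j$th expectation. By the second moment, $v''$ contributes at most $\sqrt q\|v''\|$. ∎

## 3. The algorithm in matrix form

Write $j\prec i$ when $j$ and $i$ lie in the same string and $j$ comes first. For problem (1) with equal weights, Algorithm 3.2 of [1] reads as follows.

**Algorithm 3.1** (String-averaging incremental subgradient method).

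**Input:** $x^0\in X$ and step-sizes $\lambda_k\ge0$.

**Step 1.** Start each string at $z=x^k$. For its indices $i$ in order, compute $u_i=\langle r_i,z\rangle-b_i$ and $s_i=\operatorname{sign}u_i$, and replace $z$ by $z-\lambda_ks_ir_i$. If $u_i=0$, any $s_i\in[-1,1]$ is allowed.

**Step 2.** Let $x^{k+1/2}$ be the mean of the $P$ end-points.

**Step 3.** Set $x^{k+1}=\mathcal P_X(x^{k+1/2})$.

Define the *interference matrix* $T$ by $T_{ij}=G_{ij}$ if $j\prec i$, and $T_{ij}=0$ otherwise. Steps 1 and 2 then give

$$u=Rx^k-b-\lambda_kTs,\qquad\langle s,u\rangle=\|u\|_1,\qquad x^{k+1/2}=x^k-\frac{\lambda_k}{P}R^Ts.\tag{4}$$

Thus the residuals are disturbed at scale $\lambda_k$, while the iterate advances only at scale $\lambda_k/P$. We measure the disturbance by

$$\Gamma:=\max_{\|s\|_\infty\le1}\sum_{i=1}^m\big(|(Ts)_i|-s_i(Ts)_i\big).\tag{5}$$

For a given matrix and given strings, the best guarantee after $K$ iterations is

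$$\mathcal E_K:=\inf_{\lambda_0,\dots,\lambda_{K-1}}\ \sup\ \min_{0\le k\le K}\big(f(x^k)-f^*\big).$$

The supremum is over all $b$, all $X$, and all runs that start within distance one of a solution. Other distances follow by scaling.

**Remark 3.2.** Our upper bounds use only that Step 3 does not increase the distance to any point of $X$. As bounds on objective values, they therefore also hold for the subgradient projections used in [1].

## 4. Convergence analysis

We begin with three lemmas. The first compares $\Gamma$ with a norm.

**Lemma 4.1.** *The maximum in (5) is attained at a sign vector, and $\frac14\|T\|\le\Gamma\le2\|T\|$.*

*Proof.* Since $T$ has zero diagonal, the function in (5) is convex in each coordinate separately. This proves the first claim, and the upper bound is immediate.

Choose sign vectors $y,z$ with $\langle y,Tz\rangle=\|T\|$. For a uniformly random set of indices $I$, the sum $\sum_{i\in I,\,j\notin I}y_iT_{ij}z_j$ has mean $\|T\|/4$. Fix an $I$ for which it is at least this large. Let $s$ vanish on $I$ and equal $z$ elsewhere. All terms in (5) are nonnegative, so $\Gamma\ge\sum_{i\in I}|(Ts)_i|\ge\|T\|/4$. ∎

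The second lemma sharpens [1, Lemma 4.2] for problem (1).

**Lemma 4.2.** *For all $y\in\mathbb R^n$ and $k\ge0$,*

$$\|x^{k+1/2}-y\|^2\le\|x^k-y\|^2-\frac{2\lambda_k}{P}\big(f(x^k)-f(y)\big)+\frac{\lambda_k^2}{P^2}\big(\Lambda^2+2P\Gamma\big).$$

*Proof.* By (4) and the triangle inequality,

$$\langle s,Rx^k-b\rangle=\|u\|_1+\lambda_k\langle s,Ts\rangle\ge f(x^k)-\lambda_k\big(\|Ts\|_1-\langle s,Ts\rangle\big)\ge f(x^k)-\lambda_k\Gamma.$$

Also $\langle s,Ry-b\rangle\le f(y)$. Hence $\langle R^Ts,x^k-y\rangle\ge f(x^k)-f(y)-\lambda_k\Gamma$. Expand $\|x^{k+1/2}-y\|^2$ and use $\|R^Ts\|\le\Lambda$. ∎

The third lemma builds problems on which small steps are slow and large steps make no progress. Let $R$ be underdetermined. Fix a set of indices $I$, signs $z_j$ for $j\notin I$, and $a\in\mathbb R^m$, such that

$$\gamma:=\sum_{i\in I}|a_i|-\sum_{j\notin I}z_ja_j>0,\qquad K\ge\frac{P\|a\|^2}{2\sigma^2\gamma}.\tag{6}$$

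Put $\lambda_*=\sqrt{P/(2K\gamma)}$. By (6), the least-norm solution of $Rv=\lambda_*a$ has norm at most one. Adding a vector from the kernel of $R$, we obtain a solution with $\|v\|=1$. Given any $\bar\lambda>0$, choose $\beta>\lambda_*\|a\|_\infty+\bar\lambda\max_i\|A_i\|_1$ and set

$$X=\{tv:0\le t\le1\},\quad x^0=0,\quad b_i=\lambda_*a_i\ \ (i\in I),\quad b_j=-\beta z_j\ \ (j\notin I).\tag{7}$$

The rows outside $I$ play the role of outliers in the data.

**Lemma 4.3.** *Run Algorithm 3.1 on (7) with step-sizes in $[0,\bar\lambda]$, chosen in any way.*

**(i)** *In every iteration, $s_j=z_j$ for $j\notin I$.*

**(ii)** *If $\langle s,a\rangle\ge0$ in each of the first $K$ iterations that has $\lambda_k>\lambda_*$, then every convex combination $x$ of $x^0,\dots,x^K$ satisfies*

$$f(x)-f^*\ge\sqrt{P\gamma/(8K)}.$$

**(iii)** *The hypothesis of (ii) holds if the $z_j$ extend to a sign vector $z$ with $\langle z,a\rangle=0$ and $0<z_ia_i\le-z_i(Tz)_i$ for all $i\in I$.*

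*Proof.* Write $x^k=t_kv$. By (4),

$$u_i=-(1-t_k)\lambda_*a_i-\lambda_k(Ts)_i\quad(i\in I),\qquad u_j=\beta z_j+t_k\lambda_*a_j-\lambda_k(Ts)_j\quad(j\notin I).\tag{8}$$

**(i)** This follows from (8) and the choice of $\beta$.

**(ii)** On $X$ we have

$$f(tv)=(1-t)\lambda_*\sum_{i\in I}|a_i|+\sum_{j\notin I}(\beta+t\lambda_*z_ja_j).$$

Hence $v$ is the solution, and $f(tv)-f^*=(1-t)\lambda_*\gamma$. The number $t_{k+1}$ is the point of $[0,1]$ nearest to

$$t_k-\lambda_k\lambda_*\langle s,a\rangle/P.$$

If $\lambda_k>\lambda_*$, the hypothesis gives $t_{k+1}\le t_k$. If $\lambda_k\le\lambda_*$, we use the bound $-\langle s,a\rangle\le\gamma$, which follows from (i), to get

$$t_{k+1}\le t_k+\lambda_*^2\gamma/P=t_k+1/(2K).$$

So $t_k\le1/2$ for $k\le K$, and the error is at least $\lambda_*\gamma/2=\sqrt{P\gamma/(8K)}$.

**(iii)** Let $\lambda_k>\lambda_*$. We show that $s=z$ by induction along each string. Indices outside $I$ are covered by (i). If $i\in I$ and $s_j=z_j$ for all $j\prec i$, then $(Ts)_i=(Tz)_i$, and (8) gives $z_iu_i\ge(\lambda_k-\lambda_*)z_ia_i>0$. Thus $s=z$ and $\langle s,a\rangle=0$. ∎

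These lemmas give the rate for fixed strings.

**Proposition 4.4.** *For every matrix and every choice of strings,*

$$\mathcal E_K\le\sqrt{\frac{\Lambda^2+2P\Gamma}{K}}.$$

*If $R$ is underdetermined and $K\ge P\Gamma/(2\sigma^2)$, then also*

$$\mathcal E_K\ge\frac14\sqrt{\frac{2P\Gamma}{K}}.$$

*Proof.* Put $M^2=\Lambda^2+2P\Gamma$ and $\lambda_k=P/(M\sqrt K)$. Apply Lemma 4.2 with $y$ a solution nearest to $x^0$, and sum over $k<K$. This gives $\frac1K\sum_{k<K}(f(x^k)-f^*)\le M/\sqrt K$.

For the lower bound we may assume $\Gamma>0$. Let the sign vector $z$ attain (5), and put $I=\{i:z_i(Tz)_i<0\}$. Then $\sum_{i\in I}|(Tz)_i|=\Gamma/2$. The first index of a string is never in $I$, so $|I|<m$. Define

$$a_i=-(Tz)_i\quad(i\in I),\qquad a_j=-\frac{\Gamma z_j}{2(m-|I|)}\quad(j\notin I).$$

Then $\langle z,a\rangle=0$, $\gamma=\Gamma$ and $\|a\|\le\|a\|_1=\Gamma$. Hence (6) and the conditions of Lemma 4.3(iii) hold. Given the step-sizes, apply that lemma with any $\bar\lambda>\max_k\lambda_k$. ∎

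By *random strings* we mean a uniformly random ordering of the indices, cut into $P$ consecutive pieces of equal length, as in the experiments of [1].

**Proposition 4.5.** *For every matrix $R$ and random strings of length $L\ge2$,*

$$\frac1{12}\kappa_P(R)\le P\,\mathbb E\|T\|\le4\|A\|+28\sum_i\|A_i\|_{(P)}.$$

*Proof.* For $i\ne j$,

$$p:=\Pr(j\prec i)=\frac{L-1}{2(m-1)}\in\Big[\frac1{4P},\frac1{2P}\Big].\tag{9}$$

*Lower bound.* Since $\mathbb ET=pA$, Jensen's inequality gives $4P\,\mathbb E\|T\|\ge\|A\|$.

Next fix $i$, and let $T_i$ be the $i$th row of $T$. Choose $y\ge0$ with $\|y\|_\infty\le1$, $\|y\|^2\le P$ and $\sum_j|A_{ij}|y_j=\|A_i\|_{(P)}$. Put $Q=\sum_{j\prec i}y_j^2$. By the Cauchy–Schwarz inequality,

$$\|T_i\|\ge\sum_{j\prec i,\ y_j>0}|A_{ij}|\,y_j\,Q^{-1/2}.$$

Given $j\prec i$, any third index lies in their string with probability $(L-2)/(m-2)\le1/P$. Therefore $\mathbb E[Q\mid j\prec i]\le2$, and by convexity $\mathbb E[Q^{-1/2}\mid j\prec i]\ge1/\sqrt2$. It follows that $\mathbb E\|T_i\|\ge p\|A_i\|_{(P)}/\sqrt2$.

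Testing $T$ on random signs and using (F3), we have $\|T\|\ge\sum_i\|T_i\|/\sqrt2$. Hence $8P\,\mathbb E\|T\|\ge\sum_i\|A_i\|_{(P)}$. Adding the two estimates proves the lower bound.

*Upper bound.* Number the positions in each string from $0$ to $L-1$. Take $w\in\{1,2,4,\dots\}$ and an odd positive integer $e$ with $ew<L$. In a given string, let $W$ be the set of indices at positions in $[(e-1)w,ew)$, and let $U$ be the set of those at positions in $[ew,(e+1)w)$.

Every pair $(i,j)$ with $j\prec i$ lies in exactly one such rectangle $U\times W$, determined by the highest binary digit in which the two positions differ. So $\|T\|$ is at most the sum of the norms $\|A_{U,W}\|$.

Fix $w$ and put $q=w/m$. There are at most $PL/w=1/q$ rectangles of this size. In each of them, $W$ is a uniform set of $w$ indices. Given $W$, the set $U$ is a uniform subset of fixed size of its complement. The sampling ratio $|U|/(m-w)$ is at most $\min\{1,w/(m-w)\}\le2q$.

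Apply Lemma 2.1 to $A_{W^c,W}$. Since $A$ is symmetric,

$$\mathbb E\big[\|A_{U,W}\|\ \big|\ W\big]\le2q\|A_W\|+4\sum_{j\in W}N_q(A_j),$$

where $A_W$ consists of the rows of $A$ indexed by $W$. A second application of Lemma 2.1, now to $A$, gives

$$\mathbb E\|A_{U,W}\|\le2q^2\|A\|+8q\sum_jN_q(A_j).$$

The rectangles of size $w$ thus contribute at most $2q\|A\|+8\sum_jN_q(A_j)$ in total.

Finally, $qP=w/L<1$, so $N_q\le\sqrt{w/L}\,N_{1/P}$. Over the dyadic $w<L$ we have $\sum w/L\le2$ and $\sum\sqrt{w/L}\le7/2$. Summing over $w$ completes the proof. ∎

The next proposition exhibits matrices on which averaging is expensive. Part (i) shows that designing the strings for the matrix does not help. Part (ii) shows that the loss persists when the whole problem is fixed before the strings are drawn.

**Proposition 4.6.** *Let $m$ and $P\le m/2$ be powers of two.*

**(i)** *There is an underdetermined matrix such that, for every choice of strings and every $K\ge2\sqrt P$,*

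$$\mathcal E_K\ge\frac{P^{1/4}\Lambda}{28\sqrt K}.$$

**(ii)** *For every $K\ge22\sqrt P$ and $\bar\lambda>0$ there is a problem (1), with an initial point at unit distance from its solution, that has the following property. With probability at least $1-e^{-cP}$ over random strings, every run with step-sizes in $[0,\bar\lambda]$ satisfies*

$$\min_{k\le K}f(x^k)-f^*\ge cP^{1/4}\Lambda/\sqrt K.$$

*If the strings are redrawn at each iteration, the same holds with probability at least $1-Ke^{-cP}$.*

*Proof.* Let $H_k$ be the symmetric Sylvester–Hadamard matrix of order $k$. Its entries are $\pm1$, and $H_k^2=k\,\mathrm{Id}$. For parts (i) and (ii) respectively, take

$$G=\mathrm{Id}+\frac{H_m}{2\sqrt m},\qquad G=\mathrm{Id}+\frac1{\sqrt{2m}}\begin{pmatrix}0&H_{m/2}\\H_{m/2}&0\end{pmatrix}.$$

Let $R$ be $G^{1/2}$ with a zero column appended. In both cases the spectrum of $G$ lies in $[1/2,3/2]$, so $\sigma^2\ge1/2$ and $\Lambda^2\le3m/2$.

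**(i)** Put $\theta=1/(6\sqrt P)$, and let $z$ be a random sign vector. Exactly half of the indices have at least $L/2$ predecessors. For each of these, (F3) gives $\Pr(-z_i(Tz)_i\ge\theta)\ge3/32$. So there are a sign vector $z$ and a set $I$ with $3m/64\le|I|\le m/2$ and $-z_i(Tz)_i\ge\theta$ on $I$. Define

$$a_i=\theta z_i\quad(i\in I),\qquad a_j=-\frac{\theta|I|}{m-|I|}\,z_j\quad(j\notin I).$$

Then $\langle z,a\rangle=0$, $\|a\|^2\le m/(36P)$ and $\gamma=2\theta|I|\ge m/(64\sqrt P)$. Hence (6) holds, and Lemma 4.3 gives

$$\mathcal E_K^2\ge\frac{m\sqrt P}{512K}\ge\frac{\Lambda^2\sqrt P}{768K}.$$

**(ii)** Let $I=\{1,\dots,m/2\}$ and $\theta=1/(24\sqrt P)$. Given signs $z_j$ for $j\notin I$, put

$$d_i=-\sum_{j\prec i,\ j\notin I}G_{ij}z_j,\qquad Y=\sum_{i\in I}\min\big\{1,\max\{0,d_i/\theta-1\}\big\}.$$

Thus at least $Y$ indices of $I$ have $d_i\ge\theta$.

For $i\in I$, the number of predecessors of $i$ outside $I$ is at most $L$, and by (9) its mean is at least $L/8$. It is therefore at least $L/16$ with probability at least $1/16$. If the $z_j$ are also random, (F3) yields $\Pr(d_i\ge2\theta)\ge3/512$. We can thus fix the $z_j$ so that $\mathbb EY\ge3m/1024$ over the strings alone.

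A transposition affects at most two strings. For an index $i$ other than the two exchanged, it changes $d_i$ by at most $\sqrt{2/m}$. So it changes $Y$ by at most $2+2L\sqrt{2/m}/\theta\le70\sqrt L$. By (F4), $Y\ge m/1024$ with probability at least $1-e^{-cP}$.

Now take $a_i=\theta$ on $I$ and $a_j=\frac{255}{256}\theta z_j$ elsewhere. Then $\gamma=\theta m/512$ and $\|a\|^2\le m\theta^2$, so (6) holds. The resulting problem (7) does not depend on the strings.

The rows in $I$ are mutually orthogonal, so Lemma 4.3(i) gives $(Ts)_i=-d_i$ on $I$. If $\lambda_k>\lambda_*$, then (8) shows that $s_i=1$ whenever $d_i\ge\theta$. On the event $Y\ge m/1024$ we obtain

$$\langle s,a\rangle\ge\theta\Big(2Y-\frac m2\Big)+\frac{255}{256}\cdot\frac{\theta m}2\ge0.$$

Lemma 4.3(ii) gives the claim. Parts (i) and (ii) of that lemma do not require the strings to stay fixed, so a union bound covers redrawn strings. ∎

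We can now state the main result.

**Corollary 4.7.** *Consider $P\le m/2$ random strings. The upper bounds below hold for every matrix and every $K$. The lower bounds in (i) and (iii) hold for every underdetermined matrix and all sufficiently large $K$.*

**(i)** (Rate for each matrix.)

$$\frac{\kappa_P(R)}{384}\le K\,\mathbb E\,\mathcal E_K^2\le113\,\kappa_P(R)+\operatorname{tr}G.$$

*If $\Lambda^2\ge2\operatorname{tr}G$, then $\operatorname{tr}G\le\kappa_P(R)$, and the two sides agree up to an absolute factor.*

**(ii)** (Square-root law.) *We have $K\,\mathbb E\,\mathcal E_K^2\le192\sqrt P\,\Lambda^2$. The order $\sqrt P$ cannot be improved, even by choosing the best strings for the matrix.*

**(iii)** (Linear speed-up.) *Let $\alpha=\sum_{i\ne j}|G_{ij}|$. Then $K\,\mathbb E\,\mathcal E_K^2\le\Lambda^2+2\alpha$ for every $P$, and $K\,\mathbb E\,\mathcal E_K^2\ge\alpha/128$ for $P=m/2$. If $G$ has nonnegative entries, then $K\,\mathbb E\,\mathcal E_K^2\le3\Lambda^2$.*

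*Proof.* There are finitely many choices of strings, so the condition on $K$ in Proposition 4.4 eventually holds for all of them. Together with Lemma 4.1, that proposition gives

$$\frac{P\|T\|}{32}\le K\mathcal E_K^2\le\Lambda^2+4P\|T\|.\tag{10}$$

**(i)** Combine (10) with Proposition 4.5 and the inequality $\Lambda^2\le\|A\|+\operatorname{tr}G$ from (2).

**(ii)** By (2), $\|A\|\le2\Lambda^2$. Testing $G$ on random signs and using (F3) gives $\sum_i\|A_i\|\le\sqrt2\Lambda^2$. Since $\|v\|_{(P)}\le\sqrt P\|v\|$, Proposition 4.5 yields

$$P\,\mathbb E\|T\|\le(8+28\sqrt{2P})\Lambda^2.$$

Insert this in (10). Sharpness is Proposition 4.6(i).

**(iii)** We have $\|T\|\le\sum_{i,j}|T_{ij}|$, and the right side has mean $p\alpha$. Equality holds for $L=2$, because each row and column of $T$ then has at most one nonzero entry. Now use (9) and (10). If $G$ is nonnegative, then $\alpha\le\sum_{i,j}G_{ij}=\Lambda^2$. ∎

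## 5. Application to tomography

Corollary 4.7(iii) applies to every discretization of the Radon transform with nonnegative entries. It allows noisy data and the total variation constraint of [1]. For any number of random strings, the iteration bound is at most three times that of the ordinary subgradient method.

The choice of strings still matters, as a standard strip model shows. Take $V\ge8$ views of the unit disk, at angles $\pi v/V$ for $0\le v<V$. In each view, cut the disk into $N+1$ parallel strips of width $h=2/(N+1)$ and discard the first. The $m=VN$ rows are the indicator functions of the remaining strips, regarded as vectors in a subspace of $L^2$ of dimension $n>m$. Thus $G_{ij}$ is the area common to two strips.

These rows are independent. Indeed, a vanishing combination has no jump across the chord between neighboring strips of one view. Its coefficients are therefore constant within each view, and equal to the zero coefficient of the discarded strip.

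Each view covers an area between $\pi/2$ and $\pi$, and each strip has area at most $2h$. Since $\Lambda=\|\sum_ir_i\|$, it follows that

$$\operatorname{tr}G\le\pi V,\qquad\frac{\pi V^2}4\le\Lambda^2\le\pi V^2,\qquad\Big(\sum_i\|r_i\|\Big)^2\ge cNV^2.\tag{11}$$

**Proposition 5.1.** *In this model, let $L\ge2$ and let $K$ be sufficiently large.*

**(i)** *For random strings, $cV^2\le K\,\mathbb E\,\mathcal E_K^2\le CV^2$.*

**(ii)** *For every choice of strings, $K\mathcal E_K^2\le C\sqrt P\,V^2$.*

**(iii)** *Let $P=\nu^2$, where $\nu\le V/60$ divides $V$ and $N$. Let each string be a tile of the sinogram, made of $V/\nu$ consecutive views and $N/\nu$ consecutive strips, in any order. Then $K\mathcal E_K^2\ge c\sqrt P\,V^2$.*

*Proof.* **(i)** By (2) and (11), $\kappa_P(R)\ge\Lambda^2-\operatorname{tr}G\ge\Lambda^2/2$. Apply parts (i) and (iii) of Corollary 4.7.

**(ii)** Fix a strip $i$. The other strips of its view do not overlap it. For $1\le k\le V/2$, at most two views make an angle $\pi k/V$ with its view. In each of them the entries $G_{ij}$ sum to at most $2h$, and each entry is at most $h^2/\sin(\pi k/V)\le h^2V/(2k)$.

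Use the first bound for $k\le V/\sqrt P$ and the second for larger $k$. Since $Lh\le2V/P$,

$$\sum_{j\prec i}G_{ij}\le\frac{4hV}{\sqrt P}+\frac{Lh^2\sqrt P}2\le\frac{5hV}{\sqrt P}.$$

Summing over $i$ and using $mh\le2V$ gives $\|T\|\le10V^2/\sqrt P$. Apply (10).

**(iii)** Since $G$ is nonnegative,

$$2\|T\|=\sum_{\ell=1}^P\Big\|\sum_{i\in S_\ell}r_i\Big\|^2-\operatorname{tr}G.$$

The strips of one tile lie in a common strip of width at most $(2+2\pi)/\nu$, whose area inside the disk is at most $18/\nu$. Let $\mu_\ell$ be the sum of their areas, so that $\sum_\ell\mu_\ell\ge\pi V/2$. Two applications of the Cauchy–Schwarz inequality give

$$2\|T\|\ge\frac\nu{18}\sum_\ell\mu_\ell^2-\pi V\ge\frac{V^2}{8\nu}-\pi V\ge\frac{V^2}{16\nu}.$$

Hence $P\|T\|\ge\sqrt P\,V^2/32$, and (10) completes the proof. ∎

By (11), part (i) improves the iteration bound obtainable from [1, Lemma 4.2] by a factor of order $N$, the number of detector bins. It also shows that no further improvement in order is possible.

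## 6. Final comments

The worst-case cost of averaging strings is measured by $P\|T\|$. If communication and the feasibility step are ignored, $P$ random strings improve on the serial running-time bound of the subgradient method by a factor of order at least $\sqrt P$. For nonnegative matrices the factor is of order $P$.

The proofs also show how to remove the loss. Suppose the averaged displacement in Step 2 is multiplied by a factor $\omega$, as with the server step-sizes of federated optimization [21]. Lemmas 4.2 and 4.3 use $P$ only through the last identity in (4), so Proposition 4.4 holds with $P\Gamma/\omega$ in place of $P\Gamma$. A factor $\omega$ of order $\sqrt P$ therefore restores the benchmark for every matrix, and the matrix of Proposition 4.6(i) requires it.

Three limitations remain. The lower bounds are worst cases over constraint sets, and we have not shown that a total variation ball attains them. Except in Proposition 4.6(ii), the worst data may depend on the strings. Finally, the term $\operatorname{tr}G$ in Corollary 4.7(i) is unmatched when the rows are nearly orthogonal.
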